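# TWO-SIDED ERROR BOUNDS FOR OPTIMAL COMPUTING BUDGET ALLOCATION ALGORITHMS WITH KNOWN VARIANCES AND DISTINCT MEANS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the probability of false selection (PFS) of the two optimal computing budget allocation (OCBA) algorithms analyzed by Li and Gao (2021), for $k$ normal designs with known variances and distinct means $\theta_1>\dots>\theta_k$. For OCBA-2 with a common variance $\lambda^2$, the exponential decay rate of the PFS equals, up to absolute constants,
$$\min_{1\le l<k}2^{-(l-1)/2}(\theta_l-\theta_{l+1})^2/\lambda^2 .$$
With unequal variances, our upper and lower bounds differ additionally by the ratio of the largest to the smallest variance. For equally spaced means and a common variance, OCBA-2 therefore retains a fraction of order $2^{-k/2}$ of the optimal static rate, and we show that OCBA-1 retains at most a fraction of order $4^{-k}$. We also prove that the PFS of OCBA-1 at a large budget $n$ is at most $\exp(-c\log^3 n)$, with $c>0$ depending on the instance. The order $\log^3 n$ is attained on an explicit class of instances with unequal variances. The same rates hold for the expected opportunity cost.

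## 1 INTRODUCTION

Simulation is often the only practical way to compare designs of a complex stochastic system. Its replications are expensive and noisy, so the quality of the final decision depends on how they are divided among the designs. Ranking and selection (R&S) studies how to make this division when the goal is to find the design with the largest mean.

Indifference-zone procedures sample until a prescribed confidence is reached (Kim and Nelson 2001). Bayesian procedures sample where the expected value of information is largest (Chick and Inoue 2001). The optimal computing budget allocation (OCBA) approach first derives the allocation that one would use if the means were known (Chen et al. 2000; Glynn and Juneja 2004). It then pursues that allocation sequentially with estimated means (Chen and Lee 2011; Gao et al. 2017).

Li and Gao (2021, 2023) analyzed two such algorithms, OCBA-1 and OCBA-2, under normal sampling with known variances. Their main theorems say that the sample allocations converge almost surely to the intended ones. They also assert that the probability of false selection (PFS) and the expected opportunity cost (EOC) decay at the exponential rates of the corresponding static allocations.

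The second assertion does not follow from the first, because errors can be concentrated on rare paths where the allocation is far from its limit. Wu and Zhou (2018) proved subexponential decay for OCBA algorithms that estimate the variances. Extending Degenne (2023), Goldberger (2026) showed that for $k\ge3$ every algorithm falls short of the optimal static rate by a factor of at least $1+(\log k)/8$ on some instance.

The closest work is Li and Wan (2026), who consider consistent procedures whose allocations converge to the optimal static one. For normal designs, they show that the exponential rate is zero if the variances are unknown or if two inferior means tie. With known variances and distinct means, they show that some such procedure has a positive rate. This last setting is that of Li and Gao, and we ask how the two OCBA algorithms themselves behave in it.

Our contributions, all for known variances and distinct means, are as follows.

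- We determine the exponential rate of OCBA-2 for every $k$ and every mean vector, up to absolute constants and the ratio of the extreme variances. The rate depends on all spacings between consecutive means, with weights that decrease geometrically in the rank.
- We prove that the PFS of OCBA-1 is eventually at most $\exp(-c\log^3n)$ on every instance, and that this order cannot be improved in general when $k\ge3$.
- For equally spaced means and a common variance, we show that the rate of OCBA-2 is exponentially smaller in $k$ than the static rate, and that the rate of OCBA-1 is exponentially smaller again.

These results replace the PFS and EOC statements in Theorems 1 and 2 of Li and Gao (2021), which do not hold in general. We neither use nor dispute the other statements of those theorems.

Several ingredients come from earlier work. Wu and Zhou (2018) freeze a design through unlucky initial samples, and Li and Wan (2026) identify ties between inferior designs as an obstruction. Splitting designs into well-sampled and under-sampled ones is familiar from top-two methods (Qin et al. 2017; Jourdan et al. 2022). We also use a standard change of measure and the reasoning behind likelihood ratio stopping rules (Garivier and Kaufmann 2016).

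Section 2 states the problem, Section 3 presents the results, Section 4 proves them, and Section 5 concludes.

## 2 PROBLEM STATEMENT

### 2.1 Optimality Conditions

There are $k\ge2$ designs, and all simulation outputs are independent. We use the following notation.

| Symbol | Meaning |
|---|---|
| $n$ | simulation budget |
| $L_{i,s}$ | $s$th output of design $i$, distributed as $N(\theta_i,\lambda_i^2)$ |
| $\bar L_i(s)$ | average of $L_{i,1},\dots,L_{i,s}$ |
| $\theta_i$ | unknown means, labeled so that $\theta_1>\dots>\theta_k$ |
| $\lambda_i$ | known positive standard deviations, with extremes $\lambda_{\min}$ and $\lambda_{\max}$ |
| $\delta_l$ | spacing $\theta_l-\theta_{l+1}$, with minimum $\delta_{\min}$ |

For $x\in\mathbb R^k$ with a unique largest coordinate $x_b$, define
$$w_i(x)=\frac{\lambda_i^2}{(x_b-x_i)^2}\ \ (i\ne b),\qquad w_b(x)=\lambda_b\Big(\sum_{i\ne b}\frac{w_i(x)^2}{\lambda_i^2}\Big)^{1/2},\qquad \alpha_i(x)=\frac{w_i(x)}{\sum_jw_j(x)}. \tag{1}$$
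The optimality conditions of Chen et al. (2000) are solved by $\alpha^*=\alpha(\theta)$.

Under a static allocation $\alpha$, the PFS decays at the exponential rate $\beta(\alpha)/2$, where
$$\beta(\alpha)=\min_{i\ne1}\frac{(\theta_1-\theta_i)^2}{\lambda_1^2/\alpha_1+\lambda_i^2/\alpha_i}$$
(Glynn and Juneja 2004). The maximizer $\alpha^{**}$ equalizes the terms of this minimum and satisfies $(\alpha_1/\lambda_1)^2=\sum_{i\ne1}(\alpha_i/\lambda_i)^2$. Write $\beta^*=\beta(\alpha^*)$ and $\beta^{**}=\beta(\alpha^{**})$. The rates asserted by Li and Gao are $\beta^*/2$ for OCBA-1 and $\beta^{**}/2$ for OCBA-2.

### 2.2 Algorithm Description

Both algorithms begin with $n_0\ge1$ replications of each design, where $n_0$ does not depend on $n$. Time $t$ counts all replications made so far. At time $t$, design $i$ has count $N_{i,t}$ and sample mean $\bar\theta_{i,t}=\bar L_i(N_{i,t})$. We put $\nu_{i,t}=N_{i,t}/\lambda_i$.

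The design $\bar b_t$ with the largest sample mean is the *leader*. It is almost surely unique, and other ties may be broken by any fixed rule. At each $t=kn_0,\dots,n-1$, one design is sampled as follows.

**OCBA-1 algorithm.** Let $\hat\alpha_{i,t}=\alpha_i(\bar\theta_t)$. Sample a design with the largest *deficit* $\hat\alpha_{i,t}(t+1)-N_{i,t}$.

**OCBA-2 algorithm.** Let $b=\bar b_t$.

- If $\nu_{b,t}^2<\sum_{i\ne b}\nu_{i,t}^2$, sample $b$. We call this a *leader step*.
- Otherwise, sample a design $i\ne b$ with the smallest
$$Z_{i,t}=\frac{(\bar\theta_{b,t}-\bar\theta_{i,t})^2}{\lambda_b^2/N_{b,t}+\lambda_i^2/N_{i,t}}.$$
We call this a *challenger step*.

The 2021 paper prints an argmax in the challenger step. We follow Li and Gao (2023), where it is an argmin.

### 2.3 Performance Criteria

Let $\mathrm{PFS}_n=\mathbb P(\bar b_n\ne1)$ and $\mathrm{EOC}_n=\mathbb E[\theta_1-\theta_{\bar b_n}]$. The lower and upper exponential rates are
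$$\underline E=\liminf_{n\to\infty}-\frac1n\log\mathrm{PFS}_n,\qquad \overline E=\limsup_{n\to\infty}-\frac1n\log\mathrm{PFS}_n .$$
Since $\delta_1\mathrm{PFS}_n\le\mathrm{EOC}_n\le(\theta_1-\theta_k)\mathrm{PFS}_n$, every result in Section 3 also holds for the EOC.

## 3 MAIN RESULTS

The assumptions of Section 2 are in force throughout. We need two definitions.

**Definition 1** The *discounted spacing* of an instance is
$$\Lambda=\min_{1\le l<k}2^{-(l-1)/2}\delta_l^2 .$$

**Definition 2** An instance is *variance-unbalanced* if there are a set $A\subseteq\{2,\dots,k\}$ with $|A|\ge2$ and a design $j\notin A$ such that
$$\alpha_p^A<\frac{\lambda_p-\lambda_j}{\lambda_p+\lambda_j}.$$
Here $p=\min A$, and $\alpha^A$ is the allocation (1) computed from the true means of the designs in $A$ alone.

For $A=\{p,q\}$, the condition reads $1/\lambda_j>1/\lambda_p+2/\lambda_q$. For example, it holds for all $k\ge3$ and all distinct means if $(\lambda_1,\lambda_2,\lambda_3)=(1,4,4)$.

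**Theorem 1** The OCBA-1 algorithm has the following properties, where $c,C>0$ depend on the instance and on $n_0$.

- (a) $\mathrm{PFS}_n\le\exp(-c\log^3n)$ for all large $n$.
- (b) If the instance is variance-unbalanced, then $\mathrm{PFS}_n\ge\exp(-C\log^3n)$ for all large $n$.
- (c) $\overline E\le\Lambda/(4\lambda_{\min}^2)$. If all variances equal $\lambda^2$, then also, for $4\le l<k$,
$$\overline E\le\frac{\delta_l^2}{4\lambda^2}\prod_{i=2}^{l-3}\Big(1+\frac{\delta_{i+1}}{\delta_i}\Big)^{-2}.$$

**Theorem 2** The OCBA-2 algorithm satisfies
$$2^{-18}\,\frac{\Lambda}{\lambda_{\max}^2}\ \le\ \underline E\ \le\ \overline E\ \le\ \frac14\,\frac{\Lambda}{\lambda_{\min}^2}.$$

The constants in Theorem 2 have not been optimized. They do not depend on $k$, $n_0$ or the means, which allows the following comparison.

**Corollary 1** Suppose that $k\ge5$, all variances equal $\lambda^2$, and all spacings equal $\delta$. In units of $\delta^2/\lambda^2$:

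- the static rates $\beta^*/2$ and $\beta^{**}/2$ lie in $[1/12,1/8]$;
- for OCBA-2, $2^{-17-k/2}\le\underline E\le\overline E\le2^{-1-k/2}$;
- for OCBA-1, $\overline E\le4^{4-k}$.

*Proof.* The last two statements follow from the theorems with $l=k-1$. For the first, the weights (1) are proportional to $(i-1)^{-2}$ for $i\ge2$ and to a number in $[1,1.05]$ for $i=1$. These numbers sum to less than 3, so $1/\alpha_1^*\le3$ and $1/\alpha_i^*\le3(i-1)^2$. Hence $\beta^{**}\ge\beta^*\ge\delta^2/(6\lambda^2)$. The term $i=2$ in $\beta$ gives $\beta^{**}\le\delta^2/(4\lambda^2)$. ∎

Equal allocation has rate $1/(4k)$ in the same units. On these instances its rate is exponentially larger in $k$ than that of either algorithm.

The discount in $\Lambda$ comes from repeated changes of leader. Suppose designs $l$ and $l+1$ appear tied for a while, and all the others start with very low sample means. The designs $l-1,l-2,\dots$ can then take the lead one after another. Each new leader is sampled until its $\nu^2$ matches the sum over the other designs, which doubles $\sum_i\nu_i^2$. Only the initial tie is exponentially unlikely, and it needs to last for only about $2^{-l/2}n$ steps. The lower bound in Theorem 2 shows that, with a common variance, no other route to an error is cheaper by more than a constant factor.

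The order $\log^3n$ has a different source. The sample mean of a rarely sampled design can jump back and forth, so that OCBA-1 keeps rebalancing the other designs. The $s$th jump has probability $e^{-O(s^2)}$, and $O(\log n)$ jumps exhaust the budget.

## 4 PROOFS

Throughout, $J=\log n$ and $n$ is sufficiently large. Unspecified constants, including those in $O(\cdot)$, $o(\cdot)$ and $\asymp$, may depend on the instance and on parameters already fixed. They do not depend on $n$, $t$ or the sample path.

### 4.1 Preliminary Lemmas

Let $g(x)$ be the difference between the two largest coordinates of $x$.

**Lemma 1** Let $x$ have a unique largest coordinate $x_b$.

- (i) $\alpha_b(x)\asymp1$, and $\alpha_i(x)\asymp g(x)^2/(x_b-x_i)^2$ for $i\ne b$, uniformly in $x$. In particular, there is $c_1>0$ such that the two largest coordinates each have share at least $c_1$, and every share is at most $1-c_1$.
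- (ii) If $\|x'-x\|_\infty\le g(x)/4$, then $|\log\alpha_i(x')-\log\alpha_i(x)|\le16\|x'-x\|_\infty/g(x)$ for all $i$.
- (iii) If OCBA-1 samples $i$ at time $t$, then $N_{i,t}<\hat\alpha_{i,t}(t+1)$, and every deficit has absolute value at most $(k-1)\hat\alpha_{i,t}(t+1)$.

*Proof.* Part (i) holds because $w_b\asymp\sum_jw_j\asymp g^{-2}$.

For (ii), put $r=2\|x'-x\|_\infty/g(x)\le1/2$. Each gap $x_b-x_i$ changes by a factor in $[1-r,1+r]$. Thus each $\log w_i$ changes by at most $4r$, and each $\log\alpha_i$ by at most $8r$.

For (iii), the deficits sum to 1. The largest is therefore positive, and it is at most $\hat\alpha_{i,t}(t+1)$. Each deficit is 1 minus the sum of the other $k-1$. ∎

**Lemma 2**

- (i) For every $\eta>0$, $\mathbb P(|\bar L_i(s)-\theta_i|\le\eta\text{ for all }s\ge1)>0$.
- (ii) Let $\mathbb Q_n$ be obtained from $\mathbb P$ by shifting the means of $O(n)$ fixed outputs by bounded amounts, and let $H_n=\mathrm{KL}(\mathbb Q_n\|\mathbb P)$. If $\liminf\mathbb Q_n(F_n)>0$, then $\mathbb P(F_n)\ge\exp(-H_n-O(\sqrt n))$.

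*Proof.* For (i), normal tail bounds give an $s_0$ such that, with probability at least $1/2$, $|\sum_{r=s_0+1}^s(L_{i,r}-\theta_i)|\le\eta s/2$ for all $s>s_0$. Independently, with positive probability, the first $s_0$ outputs lie within $\eta/2$ of $\theta_i$.

For (ii), $\log(d\mathbb Q_n/d\mathbb P)$ has law $N(H_n,2H_n)$ under $\mathbb Q_n$. For $C$ large, it is at most $H_n+C\sqrt n$ on a subset of $F_n$ whose $\mathbb Q_n$-probability is bounded away from zero. ∎

### 4.2 Proof of Theorem 1(a)

Let $M=\lceil J^{11}\rceil$ and $s_0=\lceil\varepsilon J\rceil$, with $\varepsilon>0$ to be chosen. Consider the event that, for all $i$,
$$|\bar L_i(s)-\theta_i|\le\frac{J^{3/2}}{\sqrt s}\quad(s\le n),\qquad\sum_{s=s_0}^{M}|\bar L_i(s+1)-\bar L_i(s)|\le\varepsilon J. \tag{2}$$
The first condition fails with probability at most $2kn\exp(-J^3/(2\lambda_{\max}^2))$.

The increments $\bar L_i(s+1)-\bar L_i(s)$ are independent centered normal variables with variances $\lambda_i^2/(s(s+1))$. Hence the sum in (2) has mean $O(\log J)$, and it is a $\lambda_i/\sqrt{s_0}$-Lipschitz function of independent standard normal variables. A $\tau$-Lipschitz function of such variables exceeds its mean by $r$ with probability at most $e^{-r^2/(2\tau^2)}$. So the second condition fails with probability at most $k\exp(-\varepsilon^3J^3/(8\lambda_{\max}^2))$.

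Call a design *large* when its count is at least $M$, and *small* otherwise. On (2), the sample mean of a large design is within $J^{-4}$ of its true mean. It therefore suffices to show that, on (2), every design is large at time $n$. Suppose that some design is still small.

**Step 1: a quiet window.** Let $K\ge2$ be an integer and let $\eta>0$. Both will be chosen below from the instance alone. The interval $[\sqrt n,n]$ contains at least $J/(3\log K)$ consecutive windows of the form $[T,KT]$. Call a window *quiet* if during it:

- no design with count below $s_0$ is sampled;
- no design becomes large;
- the absolute changes in the sample means of small designs sum to at most $\eta$.

By (2), at most $ks_0+k+k\varepsilon J/\eta$ windows are not quiet. Choose $\varepsilon$, depending on $K$ and $\eta$, so small that a quiet window $[T,KT]$ exists. In it, the set $\mathcal G$ of large designs is fixed and nonempty, and so is its complement. At most $kM=o(T)$ of its steps go to small designs.

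**Step 2: lower bounds on the target shares.** Suppose that only one large design $p$ is sampled in the window. Then $p$ is sampled at some $t\ge KT-kM-1$, and Lemma 1 gives
$$t-T-kM\le N_{p,t}<(1-c_1)(t+1).$$
This is impossible if $K\ge2/c_1$, which we assume.

So at some time $t_0$ in the window, the algorithm samples a design $i\in\mathcal G$ that is not the best member of $\mathcal G$. Write $x=\bar\theta_{t_0}$ and $b=\bar b_{t_0}$. Then $x_b-x_i\ge\delta_{\min}/2$.

We claim that $\alpha_i(x)$ is bounded below by a positive constant. If one of the two largest coordinates of $x$ belongs to a small design, comparing deficits gives $\alpha_i(x)(t_0+1)\ge c_1(t_0+1)-M$. Otherwise $g(x)\ge\delta_{\min}/2$ and $x_b-x_i\le\theta_1-\theta_k+1$, and Lemma 1(i) applies. This proves the claim.

Every $i'\in\mathcal G$ has $x_b-x_{i'}=O(x_b-x_i)$, and every design $j$ has $x_b-x_j=O(J^{3/2})$. By the claim and Lemma 1(i), there are $g_0,c_2>0$, independent of $K$, $\eta$ and $\varepsilon$, such that
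$$g(x)\ge g_0,\qquad\alpha_{i'}(x)\ge2c_2\ \ (i'\in\mathcal G),\qquad\alpha_j(x)\ge2c_2J^{-3}\ \ (j\notin\mathcal G).$$

Set $\eta=g_0/100$. Obtain $\tilde\theta_t$ from $\bar\theta_t$ by replacing the coordinates in $\mathcal G$ with the true means, and put $\tilde\alpha_{i,t}=\alpha_i(\tilde\theta_t)$. Throughout the window, $\|\tilde\theta_t-x\|_\infty\le g_0/50$, so $g(\tilde\theta_t)\ge g_0/2$. Lemma 1(ii) now gives
$$\tilde\alpha_{i,t}\ge c_2\ \ (i\in\mathcal G),\qquad\sum_{i\in\mathcal G}\tilde\alpha_{i,t}\le1-c_2J^{-3},\qquad\hat\alpha_{i,t}=(1+O(J^{-4}))\tilde\alpha_{i,t}, \tag{3}$$
$$\sum_{t=T}^{KT-1}\max_i|\log\tilde\alpha_{i,t+1}-\log\tilde\alpha_{i,t}|\le32\eta/g_0<\log2. \tag{4}$$

**Step 3: a potential that cannot grow.** Let $\Phi_t=\max_{i\in\mathcal G}N_{i,t}/\tilde\alpha_{i,t}$. By (3),
$$\Phi_t\ge\frac{t-kM}{1-c_2J^{-3}}\ge\big(1+\tfrac12c_2J^{-3}\big)t.$$
If $i\in\mathcal G$ is sampled at time $t$, then Lemma 1(iii) and (3) give
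$$\frac{N_{i,t+1}}{\tilde\alpha_{i,t}}\le(1+O(J^{-4}))(t+1)+\frac1{c_2}\le\Phi_t .$$
Thus $\max_{i\in\mathcal G}N_{i,t+1}/\tilde\alpha_{i,t}\le\Phi_t$ at every step of the window. By (4),
$$KT\le\Phi_{KT}\le2\Phi_T\le2T/c_2.$$
Choosing $K>\max(2/c_1,2/c_2)$ gives a contradiction. ∎

### 4.3 Proof of Theorem 1(b)

Take $A$, $p$ and $j$ from Definition 2. Put $u=\alpha_p^A$ and $u'=(\lambda_p-\lambda_j)/(\lambda_p+\lambda_j)>u$. Fix $\varepsilon>0$ such that
$$\gamma=\frac{1-u-k\varepsilon}{1-u'+\varepsilon}>1,$$
and let $S=2\lceil\log(n+1)/\log\gamma\rceil+2=O(J)$.

For a small constant $\eta$ and a large constant $\Gamma$, consider the following event.

- For $i\in A$, $|\bar L_i(s)-\theta_i|\le\eta$ for all $s$.
- For $0\le r\le S$, $\bar L_j(n_0+r)$ lies in $[-\Gamma-1,-\Gamma]$ if $r$ is even (the *far* state), and in $[\theta_p-3\eta,\theta_p-2\eta]$ if $r$ is odd (the *near* state).
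- For $f\notin A\cup\{j\}$, $\bar L_f(n_0)\in[-J-1,-J]$.

The first requirement has positive probability by Lemma 2(i), and the third has probability $e^{-O(J^2)}$. Given the earlier outputs, the second places $L_{j,s}$ in an interval of length bounded below, at distance $O(s)$ from $\theta_j$. This has conditional probability $e^{-O(s^2)}$. So the event has probability at least $e^{-CJ^3}$.

Consider times at which $N_{j,t}\le n_0+S$ and no $f\notin A\cup\{j\}$ has been sampled since initialization. At these times the leader is $p$. By (1), we can fix $\eta$ and $\Gamma$ so that
$$\text{far state: }\ \hat\alpha_{j,t}\le\varepsilon,\ \ \hat\alpha_{p,t}\le u+\varepsilon;\qquad\text{near state: }\ \hat\alpha_{p,t}-\hat\alpha_{j,t}\ge u'-\varepsilon.$$
For the near state, note that $(\hat\alpha_{p,t},\hat\alpha_{j,t})\to(\lambda_p,\lambda_j)/(\lambda_p+\lambda_j)$ as $\eta\to0$. In both states, $\hat\alpha_{j,t}$ is bounded away from zero and $\hat\alpha_{f,t}=O(J^{-2})$.

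No such $f$ can be sampled next. By Lemma 1(iii), that would require $t\ge cJ^2$. The deficit of $j$ would then be at least $c't-O(J)$, which exceeds the bound $O(t/J^2)$ on the deficit of $f$.

Suppose that $j$ is sampled in the far state at time $t$, and next at time $t'$. Lemma 1(iii) at time $t$, and a comparison of the deficits of $p$ and $j$ at time $t'$, give
$$N_{p,t}\le(u+k\varepsilon)(t+1),\qquad N_{p,t'}\ge(u'-\varepsilon)(t'+1).$$
Since $t+1-N_{p,t}$ is nondecreasing in $t$, it follows that $t'+1\ge\gamma(t+1)$. As $\gamma^{S/2}>n$, design $j$ is sampled fewer than $S$ times after initialization. Hence $\bar b_n=p\ne1$ on the event. ∎

### 4.4 Proof of Theorem 1(c) and of the Upper Bound in Theorem 2

We first show, for both algorithms and each $l<k$, that $\overline E\le2^{-(l-1)/2}\delta_l^2/(4\lambda_{\min}^2)$.

For $l=1$, let $y=(\theta_1+\theta_2)/2$. Shift the means of the first $n$ outputs of designs 1 and 2 to $y-2\varepsilon$ and $y+2\varepsilon$, respectively. By Lemma 2(i), the event that $\bar L_1(s)<y<\bar L_2(s')$ for all $s,s'\le n$ then has probability bounded away from zero. This event forces a false selection. Lemma 2(ii) gives $\overline E\le(\delta_1/2+2\varepsilon)^2/\lambda_{\min}^2$, and we let $\varepsilon\to0$.

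Now fix $2\le l<k$ and a constant $a>0$.

**Step 1: the event.** Put
$$y=\frac{\lambda_{l+1}\theta_l+\lambda_l\theta_{l+1}}{\lambda_l+\lambda_{l+1}},\qquad m_i=\lceil\lambda_ian\rceil\quad(i=l,l+1).$$
List the other designs as $(f_1,\dots,f_{k-2})=(l-1,l-2,\dots,1,l+2,\dots,k)$. We require the following.

- For $i=l,l+1$, $\bar L_i(s)$ is within $J/\sqrt s$ of $y$ for all $s\le m_i$, and within $J/\sqrt s$ of $[\theta_{l+1},\theta_l]$ for all $s\le n$.
- For each $r$, $\bar L_{f_r}(n_0)\in[-J^{r+1}-1,-J^{r+1}]$.
- For $2\le i<l$ and $n_0<s\le n$, $|\bar L_i(s)-\theta_i|\le\min(\delta_{\min}/4,J/\sqrt s)$.

If the first $m_i$ outputs of designs $i=l,l+1$ are shifted to mean $y$, the first requirement has probability tending to one. The divergence of this shift is $an\delta_l^2/(2(\lambda_l+\lambda_{l+1}))+O(1)$.

The other two requirements concern different designs and together have probability $e^{-O(J^{2k})}$. To meet the third, let output $n_0+1$ bring the centered partial sum back to within $\delta_{\min}/8$ of zero. Then apply Lemma 2(i) and a union bound to the later outputs. By Lemma 2(ii), the whole event has probability at least
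$$\exp\Big(-\frac{a\delta_l^2}{2(\lambda_l+\lambda_{l+1})}\,n-o(n)\Big). \tag{5}$$

We work on this event. Call $f_r$ *hidden* until it is first sampled after initialization, and say that it is *revealed* at that time. We follow the algorithm until design 1 is revealed or the budget runs out.

**Step 2: the order of the reveals.** Suppose inductively that the reveals so far have followed the list. The designs that are not hidden have sample means $O(J)$. So the leader is not hidden, and its gap to a hidden $f_r$ is $(1+o(1))J^{r+1}$.

Under OCBA-2, this gives $Z_{f_r,t}\asymp J^{2r+2}$. Under OCBA-1, the hidden designs have equal counts and weights $w_{f_r}\asymp J^{-2r-2}$. In both cases the next reveal also follows the list.

**Step 3: balance at each reveal.** At any reveal, the leader $b$ satisfies
$$\nu_{b,t}^2\ge(1-o(1))\sum_{i\ne b}\nu_{i,t}^2. \tag{6}$$
For OCBA-2, this holds because a reveal is a challenger step. For OCBA-1, Lemma 1(i) shows that a hidden design has share $O(J^{-2})$. Lemma 1(iii) then gives, at any reveal,
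$$N_{i,t}=(\hat\alpha_{i,t}+o(1))(t+1)\quad\text{for all }i. \tag{7}$$
Now (6) follows from (1) and $\hat\alpha_{b,t}\ge c_1$.

**Step 4: the first reveal.** We claim that at the first reveal
$$\min(\nu_{l,t},\nu_{l+1,t})\ge(1-o(1))an. \tag{8}$$

Under OCBA-2, before this time, either member $i$ of the pair $\{l,l+1\}$ is sampled only if $\nu_i\le\nu_{i'}+O(1)$, where $i'$ is the other member. Hence $|\nu_{l,t}-\nu_{l+1,t}|=O(1)$. If both members had $N_{i,t}\le m_i$, the one that is not the leader would have $Z=O(J^2)$, and no hidden design could be chosen. This proves (8).

Under OCBA-1, (1) and (7) give $\nu_{l,t}=(1+o(1))\nu_{l+1,t}\asymp t$. If both members had $N_{i,t}\le m_i$, then $g(\bar\theta_t)=O(J/\sqrt t)$. Every hidden $f$ would then have $\hat\alpha_{f,t}(t+1)=O(J^{-2})<n_0$, contrary to Lemma 1(iii). Again (8) follows.

**Step 5: the later reveals.** After the first reveal, designs $l$ and $l+1$ have sample means at most $\theta_l+o(1)$. The leader is therefore the most recently revealed design.

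Suppose that design 1 is revealed before time $n$. For $2\le i<l$, let $t_i$ be the time at which design $i-1$ is revealed, so that $\bar b_{t_i}=i$. By (6), (8) and downward induction on $i$,
$$\nu_{i,t_i}\ge(1-o(1))2^{(l-i)/2}an. \tag{9}$$
Adding up the counts gives
$$n\ge(1-o(1))\lambda_{\min}an\Big(2+\sum_{m=1}^{l-2}2^{m/2}\Big)\ge(1-o(1))\lambda_{\min}2^{l/2}an .$$
This is impossible if $a>2^{-l/2}/\lambda_{\min}$. For such $a$, design 1 is still hidden at time $n$, so the selection is false. By (5), $\overline E\le2^{-l/2}\delta_l^2/(4\lambda_{\min}^2)$. Minimizing over $l$, with the case $l=1$ included, gives $\overline E\le\Lambda/(4\lambda_{\min}^2)$.

**Step 6: the product bound for OCBA-1.** Let all variances equal $\lambda^2$, let $l\ge4$, and suppose again that design 1 is revealed before time $n$. By (9), at time $t_i$ the designs $i,\dots,l-1$ have counts of order $n$, and hence sample means within $o(1)$ of their true means. For $2\le i\le l-3$, (1) and (7) give
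$$N_{i+1,t_i}=(1+o(1))\Big(1+\frac{\delta_{i+1}}{\delta_i}\Big)^2N_{i+2,t_i}.$$
Also $N_{i+2,t_i}\ge N_{i+2,t_{i+1}}$, and $N_{l-1,t_{l-2}}\ge\lambda an$ by (9). Therefore
$$n\ge N_{3,t_2}\ge(1-o(1))\lambda an\,\Pi,\qquad\Pi=\prod_{i=2}^{l-3}(1+\delta_{i+1}/\delta_i)^2.$$
Any $a>1/(\lambda\Pi)$ thus forces a false selection, and (5) gives $\overline E\le\delta_l^2/(4\lambda^2\Pi)$. ∎

### 4.5 Proof of the Lower Bound in Theorem 2

Rescaling the outputs does not change the algorithm, so assume $\lambda_{\max}=1$. We measure the noise of a sample path on dyadic scales. With $B=\lfloor\log_2n\rfloor+1$, define
$$\rho_{i,m}=\max_{2^m\le s<2^{m+1}}\frac{s(\bar L_i(s)-\theta_i)^2}{\lambda_i^2},\qquad\rho_i=\sum_{m=0}^{B-1}\rho_{i,m},\qquad D=\sum_{i=1}^k\rho_i .$$

**Lemma 3** For all $z>0$, $\mathbb P(D\ge z)\le2^{kB^2/2}e^{-z/32}$.

*Proof.* Fix one integer $s_{i,m}\in[2^m,2^{m+1})$ for each pair $(i,m)$. There are $2^{kB(B-1)/2}$ such choices. The variables $G_{i,m}=\sqrt{s_{i,m}}(\bar L_i(s_{i,m})-\theta_i)/\lambda_i$ are jointly normal with unit variances, and they are independent across $i$. For $m<m'$,
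$$\operatorname{Cov}(G_{i,m},G_{i,m'})=\sqrt{s_{i,m}/s_{i,m'}}\le2^{-(m'-m-1)/2}.$$
The row sums of the covariance matrix are at most $1+2(2+\sqrt2)<8$, and so are its eigenvalues. Hence $\mathbb E\exp(\|G\|^2/32)\le2^{kB/2}$. Markov's inequality and a union bound finish the proof. ∎

**Lemma 4** There is a constant $C$ such that, on every path of OCBA-2 with $\bar b_n\ne1$,
$$n\le2^{13}D/\Lambda+C.$$

The two lemmas give $\mathrm{PFS}_n\le\exp(-2^{-18}\Lambda n+O(\log^2n))$, which is the desired bound.

*Proof of Lemma 4.* Write
$$e_{i,t}=\bar\theta_{i,t}-\theta_i,\quad v_{ij,t}=\frac{\lambda_i^2}{N_{i,t}}+\frac{\lambda_j^2}{N_{j,t}},\quad\omega_i=2^{-i/2},\quad\kappa=\frac8\Lambda,\quad h=\frac{n_0}{\lambda_{\min}}.$$
The constant $h$ bounds both the initial value and each increment of every $\nu_{i,t}$. For $i\ne j$ and $N_{i,t}\in[2^m,2^{m+1})$, we have
$$\nu_{i,t}e_{i,t}^2\le\rho_{i,m},\qquad(e_{i,t}-e_{j,t})^2\le(\rho_i+\rho_j)v_{ij,t},\qquad\frac4{(\theta_i-\theta_j)^2}\le\kappa\,\omega_{\max(i,j)}. \tag{10}$$
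These follow, in order, from $\lambda_i\le1$, the Cauchy–Schwarz inequality, and the definition of $\Lambda$.

**Step 1: challenger steps.** Let $\zeta_1=4D$ and $\zeta_b=\rho_{b-1}+\rho_b$ for $b\ge2$. Then $\rho_b\le\zeta_b\le4D$ and $\sum_b\zeta_b\le6D$. We claim that whenever the leader is $b$,
$$\min_{j\ne b}Z_{j,t}\le\zeta_b .$$

For $b\ge2$, this follows from (10) and $0\le\bar\theta_{b,t}-\bar\theta_{b-1,t}\le e_{b,t}-e_{b-1,t}$. If it failed for $b=1$, then (10) would give, for every $j\ne1$,
$$\theta_1-\theta_j>\sqrt{Dv_{1j,t}}\ge\sqrt{Dv_{1j,n}}\ge|e_{1,n}-e_{j,n}|.$$
This would imply $\bar b_n=1$, so the claim holds.

Suppose that $j$ is sampled in a challenger step with leader $b$. Then $\nu_{b,t}\ge\nu_{j,t}$, so $v_{bj,t}\le2/\nu_{j,t}$. The claim and (10) yield $(\theta_b-\theta_j)^2\le2(\zeta_b+\rho_b+\rho_j)v_{bj,t}$. Therefore
$$\nu_{j,t}\le\kappa\big(\rho_j\omega_j+2\zeta_b\,\omega_{\max(b,j)}\big). \tag{11}$$

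**Step 2: leader steps.** Call a leader step of design $i$ *inflated* if $i\ge2$ and $e_{i,t}>\delta_{i-1}/2$, and *regular* otherwise. At an inflated step, (10) gives
$$\nu_{i,t}\le\kappa\rho_i\omega_i. \tag{12}$$
At a regular step of $i$, every $j<i$ has $\bar\theta_{j,t}\le\bar\theta_{i,t}$, and so $e_{j,t}\le-\delta_{i-1}/2$. Thus
$$\nu_{j,t}\le\kappa\rho_{j,m}\omega_i\quad\text{if }j<i\text{ and }N_{j,t}\in[2^m,2^{m+1}). \tag{13}$$

Let $T_i$ be the time of the last regular step of $i$. Put
$$Y_i=\nu_{i,T_i},\qquad P_i=\sum_{j<i}\nu_{j,T_i},$$
with $Y_i=P_i=0$ if there is no such step.

Fix $(j,m)$ and consider the indices $i>j$ with $N_{j,T_i}\in[2^m,2^{m+1})$. If there are any, let $i^*$ be the largest. By (13), each of them satisfies $\nu_{j,T_i}\le2\nu_{j,T_{i^*}}\le2\kappa\rho_{j,m}\omega_{i^*}$. Since $\sum_{i\le i^*}\omega_{i^*}/\omega_i\le2+\sqrt2$, summing over $(j,m)$ gives
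$$\sum_iP_i/\omega_i\le7\kappa D. \tag{14}$$

**Step 3: a recursion over ranks.** Let $U_i=(\sum_{j\ge i}Y_j^2)^{1/2}$ and $U_{k+1}=0$. If $T_i$ exists, the test for a leader step gives
$$Y_i\le P_i+\Big(\sum_{j>i}\nu_{j,T_i}^2\Big)^{1/2}.$$
For $j>i$, let $\nu_j'$ be the value of $\nu_j$ just before the last step that samples $j$ before time $T_i$. Put $\nu_j'=0$ if there is no such step. Then $\nu_{j,T_i}\le\nu_j'+h$. We group the designs $j>i$ by the type of that step.

- *Regular leader steps.* Here $\nu_j'\le Y_j$, so these values have Euclidean norm at most $U_{i+1}$.
- *Challenger steps whose leader has index below $i$.* Take the latest of these steps, at time $s$ with leader $b<i$. Every $j$ in this group has $\nu_j'\le\nu_{j,s}$, and $\sum_{j\ne b}\nu_{j,s}^2\le\nu_{b,s}^2\le P_i^2$. So these values have Euclidean norm at most $P_i$.
- *Inflated steps, and challenger steps with a leader $b\ge i$.* These values are bounded by (12) and (11).

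The triangle inequality gives $Y_i\le U_{i+1}+R_i$, where
$$R_i=2P_i+kh+\kappa\sum_{j>i}\rho_j\omega_j+2\kappa\sum_{b\ge i}\zeta_b\sum_{j>i}\omega_{\max(b,j)}.$$
This also holds when $T_i$ does not exist. It follows that $U_i\le\sqrt2\,U_{i+1}+R_i$, that is,
$$\frac{U_i}{\omega_i}\le\frac{U_{i+1}}{\omega_{i+1}}+\frac{R_i}{\omega_i}. \tag{15}$$

**Step 4: summation.** We have $\sum_{i<j}\omega_j/\omega_i<3$ and, for every $b$,
$$\sum_{i\le b}\frac1{\omega_i}\sum_{j>i}\omega_{\max(b,j)}\le\sum_{d\ge0}2^{-d/2}(d+1+\sqrt2)<17 .$$
Together with (14) and $\sum_b\zeta_b\le6D$, these bounds give
$$\sum_iR_i/\omega_i\le(14+3+204)\kappa D+O(1).$$
By (15), $Y_j\le221\kappa D\omega_j+O(1)$ for every $j$.

Finally, consider the last step before time $n$ that samples design $j$, if there is one. It is a regular step, or it is covered by (11) or (12). In all cases,
$$\nu_{j,n}\le Y_j+9\kappa D\omega_j+h\le230\kappa D\omega_j+O(1).$$
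Since $N_{j,n}\le\nu_{j,n}$ and $\sum_j\omega_j\le1+\sqrt2$,
$$n\le230(1+\sqrt2)\,\frac{8D}{\Lambda}+O(1)\le2^{13}\frac D\Lambda+O(1).$$
This proves Lemma 4 and completes the proof of Theorem 2. ∎

## 5 CONCLUSIONS

For normal designs with known variances and distinct means, the error rates of the two OCBA algorithms can differ greatly from those of their limiting allocations. OCBA-2 always converges exponentially. Its rate is given by the discounted spacing, up to absolute constants and the ratio of the extreme variances. OCBA-1 always converges at least as fast as $\exp(-c\log^3n)$, and the order $\log^3n$ is exact on variance-unbalanced instances.

Two questions remain open here. We have not determined the exact constant in Theorem 2, or shown that $\underline E=\overline E$. We also have not determined when OCBA-1 has a positive exponential rate, even with a common variance, where Theorem 1(c) gives only upper bounds.
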